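# HOW MANY ITERATIONS DOES MINIMUM DELAY ROUTING NEED?

Claude

*Autonomous unpublished manuscript*

# A CUBE ROOT LAW FOR ALGORITHMS BASED ON MEASURED DERIVATIVES

## ABSTRACT

A quasistatic routing algorithm sets a routing, measures derivatives of the link delays at the resulting flows, and repeats. We determine, up to logarithmic factors, the worst case number of such iterations when the convex delay functions are not known in advance. For a directed network with $L$ links it is $L^{1/3}$.

Every algorithm needs $\Omega(L^{1/3}/\log L)$ iterations to come within a constant factor of the minimum delay. This holds even for a single origin-destination pair, and even if the algorithm is randomized, centralized, and given derivatives of all orders. Conversely, starting from a routing of finite delay, $O(L^{1/3}\Lambda^7)$ measurements of first derivatives give relative accuracy $\varepsilon$ for any number of destinations. Here $\Lambda$ is logarithmic in $L$, in $1/\varepsilon$, and in the range of the data, including the closeness to saturation. The algorithm attaining this bound is centralized, uses unrestricted computation, and may try routings that contain loops or overload links.

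For marginal delays of bounded elasticity we also give a simple loopfree algorithm that never overloads a link. At fixed accuracy its iteration count is, up to logarithms, linear in the length of the optimal paths, and this dependence is nearly optimal too.

## 1. Introduction

We study the speed at which a communication network can find a minimum delay routing when it learns about its links only by operating them. In the quasistatic model of Gallager [2], each iteration installs a routing and obtains the marginal delay of every link at the flow the link then carries. Since each measurement takes time, the number of iterations limits how fast the network can adapt.

Bertsekas, Gafni and Gallager [1] asked for algorithms that converge quickly and whose speed is insensitive to the traffic. They scaled Gallager's iteration by second derivatives, with Newton's method as the ideal, and they noted that a suitable stepsize still depends on the topology. This leaves a basic question. How fast can *any* algorithm of this kind be, uniformly over traffic and delay functions, and how much can higher derivatives contribute?

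We answer this question up to logarithmic factors. The dependence on the traffic can be made polylogarithmic, for all convex delay functions of the type considered in [1]. The dependence on the topology cannot be removed, and its order is the cube root of the number of links. In the worst case, derivatives beyond the first save at most a polylogarithmic factor.

Section 2 formulates the problem and the class of algorithms. The class includes the algorithms of [1] and [2], flow deviation, and the full Newton method.

Section 3 gives the lower bound. We construct networks with $O(H^3)$ links and paths of $H+1$ links in which $\Omega(H/\log H)$ iterations are needed to come within a factor $H$ of the optimum.

Section 4 gives an algorithm that needs $O(L^{1/3}\Lambda^7)$ iterations, where $\Lambda$ is the logarithm defined in (2). No condition number, self-concordance constant, or bound on third derivatives is involved. This algorithm locates the limit imposed by measurement and is not offered as a protocol. It needs global information, we give no bound on its computation between measurements, and its trial routings may contain loops or saturate links.

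Section 5 treats marginal delays of elasticity at most $q$. If some optimal routing uses paths of at most $H$ links, a simple algorithm with loopfree, nonsaturating iterates needs $Hq^5\varepsilon^{-3}$ iterations, up to logarithms.

All of these results concern delay functions that must be measured. If the functions are known in closed form, a central computer needs no measurement at all, and the issue is the computation time studied, for example, in [6], [7]. Likewise, Hochbaum and Shanthikumar [5] may evaluate each term of a separable objective at any point they choose. Our difficulty is that a link can be measured only at a flow that some routing actually produces.

For a general convex objective, cutting plane methods need on the order of $L\log(1/\varepsilon)$ gradients, which is optimal [3]. Interior point methods need a number of Newton steps that grows as the square root of the problem size, under self-concordance assumptions [4]. The exponent $1/3$ appears in the width reduction method of Christiano et al. [8], whose balance between averaging and exceptional steps influenced Section 4.

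The closest upper bounds known to us are those of Carmon et al. [9] and Adil, Bullins and Sachdeva [10] for separable functions with bounded $|D'''|/D''$. They also grow as $L^{1/3}$, but they are polynomial in the product of this ratio and the range of the variables. For queueing delays that product grows without bound near saturation. Fearnley et al. [13] study the number of cost queries needed to find equilibria of atomic congestion games. We know of no earlier lower bound for minimum delay routing that is polynomial in the network size and allows derivatives of all orders.

Our lower bound is a form of pointer chasing [14], in the spirit of Nemirovski's bound for parallel convex optimization [15]. The counting of blocked paths in Section 5, and its analogue in Lemma 2, follow Awerbuch, Khandekar and Rao [11], [12]. They obtained convergence times nearly linear in the path length for flow problems with known capacities.

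## 2. A Class of Routing Algorithms

Consider a directed network with $L$ links. Let $r_i(j)\ge0$ be the input at node $i$ for destination $j$, and let $R>0$ be the sum of all inputs. Let $\mathcal F$ be the set of vectors of total link flows obtained by splitting each input among simple paths to its destination. It is a polytope contained in $[0,R]^L$, and each of its points can be realized by routing tables. We call its points routings. The problem is

$$\text{minimize } D(F)=\sum_e D_e(F_e)\quad\text{subject to } F\in\mathcal F. \tag{1}$$

We write $D^*$ for the optimal value, and make the following assumptions throughout.

a) As in [1], each $D_e$ is convex on an interval $[0,C_e)$, where $C_e\le\infty$. It has positive and continuous first and second derivatives there, and tends to infinity at $C_e$. We normalize $D_e(0)=0$, and put $D_e=D_e'=\infty$ on $[C_e,\infty)$.

b) A starting routing of finite delay $D_0$ is given, together with numbers $M$ and $D_{\min}$ such that $0<D_{\min}\le D^*$ and $D_e'(t)\le M$ whenever $D_e(t)\le 2D_0$.

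It follows that $D_0\le LMR$. For $0<\varepsilon\le1$, a routing is called $\varepsilon$-optimal if its delay is at most $(1+\varepsilon)D^*$. Define

$$\Lambda=\log_2\frac{2L^2MR}{\varepsilon D_{\min}}. \tag{2}$$

For example, suppose that $D_e(t)=t/(C_e-t)$ and that the starting utilizations are at most $\rho$. We may take $M=(1+2D_0)^2/C_{\min}$ and $D_{\min}=R/C_{\max}$, which gives

$$\Lambda=O\Big(\log\frac{2L\,C_{\max}}{\varepsilon(1-\rho)\,C_{\min}}\Big).$$

Crude bounds on $M$ and $D_{\min}$ suffice, since only their logarithms matter.

**Definition:** A *measurement algorithm* knows the topology, the inputs, and the data in b), but not the functions $D_e$. At each iteration it chooses a routing $F$, possibly at random, on the basis of everything it has observed so far. A *first order* algorithm then observes $D_e'(F_e)$ for every link. An *unrestricted* algorithm observes $D_e$, and all the derivatives it has, on the entire interval $[0,F_e]$.

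The flows $F_e$ are offered flows, so a saturated link reports $\infty$ without affecting the reports of other links.

Every choice of scaling matrices and stepsizes in [1] that is computed from measured derivatives gives an unrestricted algorithm. An exact line search toward another routing costs such an algorithm only one additional iteration, spent at the far end of the segment. Our lower bound holds for unrestricted algorithms, while both of our upper bounds use first order algorithms.

## 3. A Lower Bound for Derivatives of All Orders

### The Network

Let $H$ be a large integer, and put

$$w=\lceil\log_2(768H^2)\rceil,\qquad W=2^w,\qquad \theta=\frac1{6H},\qquad p=\lceil3\log_2H\rceil .$$

There is a destination, and a node $(j,v)$ for each $j=0,\dots,H$ and $v\in\{0,1\}^w$. Layer $j$ consists of links from each $(j-1,v)$ to $(j,v)$ and to $(j,v')$, where $v'$ differs from $v$ in bit $j \bmod w$. Each node $(H,v)$ has a link to the destination. For connectedness the destination has a link to each $(0,v)$; these links carry no flow. Thus $L=2W(H+1)=O(H^3)$. The only input is one unit at the node $(0,0\cdots0)$, which we call the origin.

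The four links of a layer that involve a pair $\{v,v'\}$ form a *switch*. Each switch is set straight or crossed by an independent fair coin. The two links corresponding to its setting are *wide* and the other two are *narrow*. Links outside the layers are wide.

A wide link has delay $t+t^2/2$. A narrow link has delay $t+t^2/2+\psi(t)$, where

$$\psi(t)=\frac{\theta}{p+1}\Big(\max\Big\{\frac t\theta-1,\,0\Big\}\Big)^{p+1}. \tag{3}$$

The wide links of each layer form a perfect matching. There is therefore a unique path of wide links from the origin to the destination, which we call the *wide path*.

### The Bound

**Proposition 1:** Let $H$ be sufficiently large, and let an unrestricted algorithm perform $T\le H/(10\log_2H)$ iterations on this network. With probability at least $2/3$, every routing that it chooses has delay at least $HD^*$.

An output routing can be counted as one more iteration. Averaging over the switch settings shows that every randomized algorithm has a fixed instance on which it needs $\Omega(L^{1/3}/\log L)$ iterations.

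**Proof:** Sending all traffic along the wide path shows that $D^*\le\frac32(H+1)\le3H$.

Suppose that the link of the wide path in layer $H$ carries less than $\theta$. Then the $H$ narrow links that leave the wide path carry a total of at least $1-\theta\ge\frac12$. By convexity the delay is at least

$$H\psi\Big(\frac1{2H}\Big)=\frac{2^{p+1}}{6(p+1)}\ge3H^2\ge HD^*$$

for large $H$. It therefore suffices to bound the probability that this link ever carries $\theta$ or more.

We may fix the random choices of the algorithm. Say that a switch is *tested* in an iteration if one of its links carries at least $\theta$. The observations depend only on the settings of the tested switches. Each layer carries one unit of flow, so an iteration tests at most $6H$ switches in each layer, and at most $6H^2$ in all.

Divide the first $Bw$ layers into $B=\lfloor H/w\rfloor$ blocks of $w$ consecutive layers. Within a block there is exactly one path from each entry node to each exit node. For large $H$ we have $T\le B/4$.

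Consider an observer who learns the setting of every tested switch. Before each iteration, the observer also examines blocks in order, starting with the first one not yet examined. At that point all settings in earlier blocks have been revealed to the observer, so the entry node of the wide path is known. Call an exit *free* if the path to it from this entry contains no previously tested switch. Call the block *good* if at least $W/16$ exits are free and the wide path leaves through a free exit.

The observer is told whether the block is good. If it is not, its settings are revealed, it is *skipped*, and the next block is examined. If it is good, the iteration takes place, and the settings of the block are revealed afterwards. The observer stops if the blocks run out. The routing chosen by the algorithm is always a function of the observer's information. Given that information, the untested switches of unexamined blocks remain independent and fair.

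When a block is first examined, each of its free exits is taken with probability exactly $1/W$. This has two consequences.

First, the probability that the wide path takes a free exit while fewer than $W/16$ exits are free is at most $1/16$. The expected number of blocks skipped for this reason is at most $B/16$.

Second, given that the block is good, the exit of the wide path is uniform on at least $W/16$ nodes. It is also independent of the settings in later layers, and those layers act as permutations. Hence any given switch in a later layer lies on the wide path with conditional probability at most $32/W$. Call it a *hit* when a switch beyond the current good block is tested and lies on the wide path. The expected number of hits is at most

$$T\cdot6H^2\cdot\frac{32}W\le\frac T4\le\frac B{16}.$$

If a block is skipped because the wide path does not take a free exit, then that block received a hit in an earlier iteration.

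The expected number of skipped blocks is thus at most $B/8$. With probability at least $3/4$, fewer than $B/2$ blocks are skipped. In that case every iteration has a good block, and this block precedes layer $H$. The probability of a hit in layer $H$ is at most $T\cdot6H\cdot32/W\le1/16$. So with probability at least $11/16$ the last switch of the wide path is never tested. Q.E.D.

The delay functions in this construction are well behaved. They satisfy $tD_e''(t)\le2pD_e'(t)$, so their marginal delays have elasticity $O(\log H)$. For any fixed starting routing we have $D_0\le 2^{O(\log^2H)}$. We can therefore choose $M$ and $D_{\min}$ independently of the settings so that $\Lambda=O(\log^2H)$ for $\varepsilon=1$.

## 4. An Algorithm That Attains the Cube Root

The algorithm works in phases. A phase starts from a routing $F$ with $D(F)\le D_0$, and has a target $\gamma>0$. It either lowers the delay by a fixed fraction of $\gamma$, or proves that $D(F)-D^*<\gamma$.

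The idea is to measure many links at once, until each candidate improvement goes far beyond the measured range on only a few links. Those few links can then be handled one at a time.

Averaging several candidates is the natural way to measure many links at once. However, an increase of flow in one candidate may be cancelled by decreases in the others. We show that when such cancellation prevents measurement, the decreases can be collected instead. They then make room for later increases on the same links.

### A Lower Model of the Delay

Let $X=\mathcal F-F$ and $g(x)=D(F+x)-D(F)$. Each link $e$ has two *sides*, $a=(e,+)$ and $a=(e,-)$. For these we write, respectively,

$$x_a=\pm x_e,\qquad g_a(t)=D_e(F_e\pm t)-D_e(F_e).$$

With the notation $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, we have $g(x)=\sum_a g_a(x_a^+)$. Set

$$\delta=\frac{\varepsilon D_{\min}}{20LM},\qquad n=\Big\lceil\log_2\frac{3R}\delta\Big\rceil=O(\Lambda).$$

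For each side we keep a *range* $\ell_a$ and a nondecreasing function $\sigma_a$ that is constant on $[\ell_a,\infty)$. After one measurement at $F$ we initialize $\ell_a=\delta$ and $\sigma_a\equiv g_a'(0)$. The *box* is the set of $x$ with $x_a\le\ell_a$ for all $a$.

To *probe* a point $x\in X$ means to measure at the $n+1$ routings $F+2^{-i}x$, $i=0,\dots,n$, and then to update each side with $2x_a>\ell_a$ as follows. For $t>\ell_a$, the new $\sigma_a(t)$ is the largest of $\sigma_a(\ell_a)$ and the measured slopes $g_a'(2^{-i}x_a)$ with $2^{-i}x_a\le t$. The new range is $2x_a$.

If $\delta<t\le2x_a$, one of the points $2^{-i}x_a$ lies in $[t/2,t]$. Hence at all times, wherever the slopes are defined,

$$\sigma_a(t)\le g_a'(t),\qquad\text{and}\qquad \sigma_a(t)\ge g_a'(t/2)\ \text{ for }\delta<t\le\ell_a. \tag{4}$$

Define the model and the set of *candidates* by

$$G(x)=\sum_a\int_0^{x_a^+}\sigma_a(t)\,dt,\qquad Q=\{x\in X: G(x)\le-\gamma\}.$$

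The two sides of a link have opposite slopes at zero, so $G$ is convex. It is lower semicontinuous, $G(0)=0$, and $G\le g$. A probe can only increase $G$, and it does not change $G$ on the previous box. Thus $Q$ is compact and convex, and it can only shrink.

Since $M\delta\le D_0$, assumption b) gives $0\le D_e'\le M$ on $[0,F_e+\delta]$. Integrating (4), we obtain

$$2g(x/2)\le G(x)+LM\delta\qquad\text{for all }x\in X\text{ in the box.} \tag{5}$$

### Collecting Candidates

We keep a point $z\in X$ and, for each side, a *credit* $c_a$. All of these are initially zero. The *allowance* of a side is

$$\lambda_a=\ell_a+c_a .$$

Let $E\ge1$, and let $x\in Q$ satisfy $x_a\le E\lambda_a$ for all $a$. To *accept* $x$ at level $E$ means to set, with $\alpha=1/(2E)$,

$$z\leftarrow(1-\alpha)z+\alpha x,\qquad c_a\leftarrow c_a+\alpha x_a^-\ \text{ for all }a. \tag{6}$$

Every accepted point is probed immediately afterwards. We will arrange that

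$$\text{the weights }\alpha\text{ used in a phase have sum at most }1/2. \tag{7}$$

Allowances never decrease, and by (7) they lie in $[\delta,3R]$. Each of them can therefore double at most $n$ times.

**Lemma 1:** Under (7), the point $z$ is always in the box, and

$$G(z)\le-\gamma\Big(1-\prod(1-\alpha)\Big),$$

where the product is over the acceptances made so far.

**Proof:** Suppose that $x$ is being accepted with weight $\alpha$, and let $x^1,x^2,\dots$ be the points accepted earlier, with weights $\alpha_1,\alpha_2,\dots$. Each $x^k$ has been probed, so $x_a^k\le\ell_a$. By (7), its coefficient in the new $z$ lies between $\alpha_k/2$ and $\alpha_k$. Hence the new $z$ satisfies

$$z_a\le\tfrac12\ell_a-\tfrac12c_a+\alpha x_a\le\tfrac12\ell_a-\tfrac12c_a+\tfrac12\lambda_a=\ell_a .$$

It is thus in the box before $x$ is probed, and later probes do not change the value of $G$ there. The bound on $G(z)$ follows by induction, from convexity and $G(x)\le-\gamma$. Q.E.D.

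We say that *property* $P(E,S)$ holds if every $x\in Q$ has at most $S$ sides with $x_a>E\lambda_a$. Once true, it remains true for the rest of the phase.

Let $\mathcal M$ be a convex, weakly closed set of probability distributions on $X$. The procedure $\mathrm{Collect}(E,\mathcal M,k)$ repeats the following steps until it has accepted $k$ points.

1. If no member of $\mathcal M$ is supported on $Q$, stop and report failure.
2. Among the members supported on $Q$, choose one whose mean $x$ minimizes $\rho=\max_a x_a/\lambda_a$.
3. If $\rho\le E$, accept $x$ at level $E$. In either case probe $x$.

The minimum in step 2 exists by compactness, and $x\in Q$ by convexity.

**Lemma 2:** If $P(E,S)$ holds at the start, then $\mathrm{Collect}(E,\mathcal M,k)$ makes at most $k+Sn$ probes.

**Proof:** Consider any finite number of initial repetitions, and let $x^*$ be the mean chosen in the last of them. Since $Q$ only shrinks, $x^*$ was an available mean in every one.

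Take a repetition that chooses $x$ with $\rho>E$. There must be a side with

$$x_a=\rho\lambda_a\qquad\text{and}\qquad x_a^*\ge\rho\lambda_a,$$

since otherwise a small move from $x$ toward $x^*$ would lower $\rho$. This is one of the at most $S$ sides on which $x^*_a$ exceeded $E\lambda_a$ at the start. The probe of $x$ at least doubles its allowance. There are therefore at most $Sn$ such repetitions. Q.E.D.

### Measurement or Cancellation

The next lemma says that if a random variable is occasionally large, and its mean is not very negative, then averages of a suitable size are occasionally large as well.

**Lemma 3:** Let $Y$ be a bounded random variable with $Y\le2^n$, $\mathbb EY\ge-1$, and $\Pr(Y\ge b)\ge\pi>0$, where $b\ge1$. Choose $r$ uniformly from $\{1,2,4,\dots,2^n\}$, and let $\bar Y$ be the average of $r$ independent copies of $Y$. Then

$$\Pr(\bar Y\ge1)\ge\frac{\min\{\pi b,1\}}{96(n+1)^2}.$$

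**Proof:** Let $\nu=1+\mathbb EY^+$ and $h(v)=\Pr(Y\ge v)$. Then $\mathbb EY^-\le\nu$ and $h(v)\le\nu/v$. We claim that for each $v\in[1,2^n]$, some value of $r$ gives

$$\Pr(\bar Y\ge1\mid r)\ge\frac{v\,h(v)}{32\nu}. \tag{8}$$

If $v<8\nu$, take $r=1$. Otherwise let $r$ be the largest power of two not exceeding $v/(8\nu)$. Consider the event that copy $i$ is at least $v$, no other copy is, and the negative parts of the other copies sum to at most $v/2$. By Markov's inequality its probability is at least

$$h(v)\Big(1-r\,h(v)-\frac{2r\nu}v\Big)\ge\frac{h(v)}2 .$$

These $r$ events are disjoint, and each implies $\bar Y\ge v/(2r)\ge1$. Since $r>v/(16\nu)$, inequality (8) follows.

If $\nu\le3$, take $v=b$. The right side of (8) is then at least $\pi b/96$. If $\nu>3$, use

$$\mathbb EY^+\le1+\sum_{i=0}^n2^ih(2^i).$$

Some $v=2^i$ then has $v\,h(v)\ge(\nu-2)/(n+1)\ge\nu/(3(n+1))$, and the right side of (8) is at least $1/(96(n+1))$. Finally, the required value of $r$ is chosen with probability $1/(n+1)$. Q.E.D.

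Set

$$m=\max\{4,\lceil L^{1/3}\rceil\},\qquad J=\lceil8\ln(2L)\rceil+1,\qquad K=2^{14}(n+1)^2 .$$

For $E\ge m$ we define a procedure $\mathrm{Halve}(E)$. Let $\lambda^0$ be the vector of allowances at its start. Say that $x$ is *large* on side $a$ if $x_a\ge\frac12E\lambda_a^0$. Say that side $a$ is *done* once $\lambda_a\ge2\lambda_a^0$.

The procedure keeps a set $U$ of sides, initially all $2L$ of them, and repeats the following.

**(i)** Remove from $U$ the sides that are done, and let $u=|U|$. If $u\le m$, discard the remaining sides and stop.

**(ii)** If some $x\in X$ has $x_a\ge\lambda_a^0$ on at least $\min\{m^2,u\}/K$ sides of $U$, probe it and return to (i).

**(iii)** Otherwise run $\mathrm{Collect}(E,\mathcal M,m)$, where $\mathcal M$ consists of the distributions $\mu$ on $X$ with

$$\sum_{a\in U}\min\Big\{\mu(x\text{ is large on }a),\ \frac mu\Big\}\ge\frac m2. \tag{9}$$

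If it fails, choose a maximal family of disjoint $m$-element subsets of $U$ such that, for each subset, some point of the current $Q$ is large on all its sides. Discard from $U$ the sides outside the union of the family. In either case return to (i).

The left side of (9) is concave and weakly upper semicontinuous in $\mu$, so $\mathcal M$ is convex and closed.

**Lemma 4:** $\mathrm{Halve}(E)$ executes (iii) fewer than $J$ times. If $P(E,S)$ holds at its start, then $P(E/2,\,S+mJ)$ holds at its end, and it makes at most $2Km+KJ+J(m+Sn)$ probes.

**Proof:** We first show that each execution of (iii), together with the following step (i), removes at least $u/8$ sides.

Suppose that Collect fails, and let $U'$ be the union of the maximal family. If $U'$ is nonempty, choose one witness in $Q$ for each of the $|U'|/m$ subsets, and let $\mu$ be uniform on this list. For $a\in U'$, the probability of being large on $a$ is at least $m/|U'|\ge m/u$. The left side of (9) is therefore at least $|U'|m/u$. Since $\mu$ is supported on $Q$, it violates (9). Hence $|U'|<u/2$.

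Suppose instead that Collect succeeds. Let $\mu$ be the average of the $m$ distributions whose means were accepted. It satisfies (9). Consequently at least $u/4$ sides of $U$ have

$$\mu(x\text{ is large on }a)\ge\frac m{4u}.$$

Call these sides *covered*. With $\alpha=1/(2E)$ and $x$ distributed according to $\mu$, define

$$Y_a=\frac{\alpha m\,x_a}{\lambda_a^0}.$$

Since $\alpha m\le1$, we have $Y_a\le R/\delta\le2^n$. If $x$ is large on $a$, then $Y_a\ge m/4\ge1$.

Assume that at least $u/8$ covered sides have $\mathbb EY_a\ge-1$. Choose $r$ as in Lemma 3, and let $y$ be $\alpha m$ times the average of $r$ independent samples from $\mu$. Then $y\in X$, because $X$ is convex and contains $0$. Apply Lemma 3 with $b=m/4$ and $\pi=m/(4u)$. The expected number of sides of $U$ with $y_a\ge\lambda_a^0$ is at least

$$\frac u8\cdot\frac{\min\{m^2/(16u),1\}}{96(n+1)^2}\ge\frac{\min\{m^2,u\}}K .$$

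Some point would then have passed the test in (ii), which depends only on $X$, $U$ and $\lambda^0$. This is a contradiction.

Hence at least $u/8$ covered sides have $\mathbb EY_a<-1$. If $x^1,\dots,x^m$ are the accepted means, the credit of each such side has increased by

$$\alpha\sum_k(x_a^k)^-\ \ge\ -\alpha\sum_kx_a^k\ =\ -\lambda_a^0\,\mathbb EY_a\ >\ \lambda_a^0 .$$

These sides are done. This proves the claim, and shows that (iii) is executed at most $8\ln(2L)<J$ times.

Now let $x$ belong to the final $Q$, and suppose that $x_a>\frac12E\lambda_a$ for the final allowance. If $a$ is done, then $x_a>E\lambda_a^0$, and there are at most $S$ such sides. Otherwise $a$ was discarded, and $x$ is large on it. By maximality of the family, $x$ is large on fewer than $m$ of the sides discarded in any one execution of (iii). At most $m$ sides are discarded in (i). This proves $P(E/2,S+mJ)$.

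After a probe in (ii), all the sides counted in the test are done. There are thus at most $2LK/m^2\le2Km$ such probes with $u>m^2$. Each of the others removes a fraction $1/K$ of $U$, so there are at most $KJ$ of them. Lemma 2 bounds the probes made in (iii). Q.E.D.

### The Algorithm

Let $E_0=2Jm$. A phase runs $\mathrm{Halve}(E)$ for

$$E=2^nE_0,\ 2^{n-1}E_0,\ \dots,\ 2E_0 .$$

It then runs $\mathrm{Collect}(E_0,\mathcal M,Jm)$, with $\mathcal M$ the set of all distributions on $X$. The phase *fails* if this last call fails. Otherwise it returns the routing $F+z/2$.

By Lemma 4, whose first assertion does not rely on (7), the weights used by $\mathrm{Halve}(E)$ sum to at most $Jm/(2E)$. Over all levels they sum to at most $1/4$. The last call adds at most $1/4$, so (7) holds.

The complete algorithm keeps a routing $F$ and a number $\Gamma\ge D(F)-D^*$. It begins with the starting routing and $\Gamma=LMR$. While $\Gamma>\varepsilon D_{\min}$, it runs a phase with $\gamma=\Gamma/2$. If the phase fails, it replaces $\Gamma$ by $\Gamma/2$. Otherwise it replaces $F$ by the returned routing and $\Gamma$ by $39\Gamma/40$. At the end it cancels any loops in $F$, which can only lower the delay.

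**Proposition 2:** Under assumptions a) and b), and for any number of destinations, this deterministic first order algorithm finds an $\varepsilon$-optimal loopfree routing in $O(L^{1/3}\Lambda^7)$ iterations. The implied constant is absolute.

**Proof:** If a phase fails, then $Q$ is empty. Hence $g\ge G>-\gamma$ on $X$, and $D(F)-D^*<\Gamma/2$.

If it succeeds, the weights of its last call sum to $1/4$. Lemma 1 gives $G(z)\le-\gamma(1-e^{-1/4})\le-\gamma/5$. Using (5) and $LM\delta\le\Gamma/20$, we obtain

$$g(z/2)\le-\frac\Gamma{20}+\frac{LM\delta}2\le-\frac\Gamma{40}.$$

Thus the inequalities $D(F)\le D_0$ and $D(F)-D^*\le\Gamma$ are maintained. The algorithm stops after $O(\Lambda)$ phases with an $\varepsilon$-optimal routing.

At the start of a phase, $P(2^nE_0,0)$ holds, because $x_a\le R\le2^n\delta$. By Lemma 4, at every subsequent level $P(E,S)$ holds with $S\le mJn=O(m\Lambda^2)$. Each of the $n$ calls of Halve therefore makes $O(m\Lambda^4)$ probes. By Lemma 2, the last call of Collect makes $O(m\Lambda^3)$ probes. A probe takes $n+1$ iterations, so a phase takes $O(m\Lambda^6)$ iterations. Q.E.D.

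On the networks of Section 3 we have $\Lambda=O(\log^2L)$. Propositions 1 and 2 thus agree up to a power of $\log L$, for both deterministic and randomized algorithms.

Apart from the final cancellation of loops, the proof uses only that $\mathcal F$ is a known compact convex subset of $[0,R]^L$. The same iteration bound therefore holds when paths are restricted, or when further convex constraints are imposed on the routing.

## 5. A Loopfree Algorithm for Networks with Short Paths

In this section we assume in addition that, for a known $q\ge1$,

$$D_e'(st)\le s^qD_e'(t)\qquad\text{for all }s\ge1,\ t\ge0. \tag{10}$$

Integration gives

$$tD_e'(t)\le(q+1)D_e(t). \tag{11}$$

Condition (10) holds for polynomials of degree at most $q+1$ with nonnegative coefficients. It also holds, with $q=2/(1-\rho)$, for $t/(C-t)$ continued beyond utilization $\rho$ by its quadratic Taylor polynomial. We further assume that some optimal routing uses only paths of at most $H$ links, where $H$ is known.

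### An Upper Model of the Delay

Put

$$\beta=\frac\varepsilon{48q^2},\qquad\omega=\frac\varepsilon{128q},\qquad\delta=\frac{\beta\varepsilon D_{\min}}{8LM},\qquad n=1+\Big\lceil\frac{\ln(R/\delta)}{\ln(1+\beta)}\Big\rceil .$$

Consider a phase that starts from a routing $F$, and let $g_e(t)=D_e(t)-D_e(F_e)$. For each link define the breakpoints

$$b_0=F_e,\qquad b_1=\max\{(1+\beta)b_0,\delta\},\qquad b_{k+1}=(1+\beta)b_k\quad(k\ge1).$$

Let $\hat g_e$ be the function that vanishes at $b_0$, has slope $D_e'(b_0)(t/b_0)^q$ for $t<b_0$, and has slope $(1+\beta)^qD_e'(b_k)$ on $(b_k,b_{k+1})$. It is convex and strictly increasing. Measurements at $b_0,\dots,b_k$ determine it on $[0,b_{k+1}]$.

Comparing slopes by means of (10), we obtain

$$g_e(t)\le\hat g_e(t)+M\delta\qquad\text{for }t\ge0, \tag{12}$$

$$\hat g_e(t)\le(1+2q\beta)\,g_e(t)+3q(q+1)\beta^2D_e(F_e)\qquad\text{for }t\ge(1-\beta)F_e. \tag{13}$$

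The term $M\delta$ in (12) accounts for the first interval when $b_1=\delta$.

For (13), note that $\hat g_e\le(1+\beta)^qg_e$ above $F_e$. On $[(1-\beta)F_e,F_e]$ we have $\hat g_e\le(1-q\beta)g_e$, and (11) gives $|g_e|\le\beta(q+1)D_e(F_e)$ there.

We write $g$ and $\hat g$ for the sums over all links.

### The Algorithm

At the start of a phase each link is given the *cap* $b_1$. Each iteration installs a routing that minimizes $\hat g$ subject to the caps, and measures the marginal delays. Every link whose flow equals its cap $b_k$ then has its cap raised to $b_{k+1}$. A phase lasts $T=\lceil Hn/\omega\rceil$ iterations, and its last routing starts the next phase.

Each iteration thus solves an ordinary convex multicommodity flow problem with known costs. Because these costs are strictly increasing, the solution is loopfree for every destination.

**Proposition 3:** Assume a), b) and (10), and suppose that some optimal routing uses paths of at most $H$ links. Every routing computed by this algorithm is loopfree and has delay at most $(1+\varepsilon)^2D_0$. After

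$$O\big(Hq^5\varepsilon^{-3}(\Lambda+\log q)^2\big)$$

iterations, every phase ends with an $\varepsilon$-optimal routing.

**Proof:** Fix an optimal routing $F^*$ with paths of at most $H$ links. Let $F^1,\dots,F^T$ be the routings of a phase that starts from $F$. Call a path of $F^*$ *blocked* at iteration $k$ if one of its links is at its cap in $F^k$. Flows do not exceed $R$, so each link is at its cap at most $n$ times. Each path is therefore blocked in at most $Hn\le\omega T$ iterations.

Define a routing $y^k$ as follows. Keep the traffic of $F^*$ on its unblocked paths. Send the remaining traffic of each origin-destination pair in the proportions that this pair uses in $F$. If $v^k$ is the vector of link flows of this remaining traffic, then

$$y^k\le F^*+v^k,\qquad v^k\le F,\qquad\frac1T\sum_kv^k\le\omega F .$$

Let $Y^k=(1-\beta)F+\beta y^k$. On a link that is at its cap in $F^k$, we have $Y_e^k\le F_e$. By convexity, $F^k$ still minimizes $\hat g$ when the inactive caps are dropped. Hence $\hat g(F^k)\le\hat g(Y^k)$. Since the caps only increase,

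$$\hat g(F^T)\le\frac1T\sum_k\hat g(Y^k). \tag{14}$$

Let $Z=(1-\beta)F+\beta F^*$. Then $F\le2Z$ and $Y^k\le Z+\beta v^k\le(1+2\beta)Z$. Since $(1+2\beta)^q\le2$, condition (10) gives

$$D_e(Y_e^k)\le D_e(Z_e)+2\beta v_e^kD_e'(Z_e).$$

Average over $k$, and use (11) together with $D(Z)\le D(F)-\beta(D(F)-D^*)$. This yields

$$\frac1T\sum_kg(Y^k)\le-\beta\big(D(F)-D^*\big)+4\beta\omega(q+1)D(F).$$

Combining this with (12), (13) and (14), we find

$$D(F^T)-D^*\le(1-\beta)\big(D(F)-D^*\big)+\tfrac38\beta\varepsilon D(F). \tag{15}$$

Here each of the three error terms $8\beta\omega(q+1)D(F)$, $3q(q+1)\beta^2D(F)$ and $LM\delta$ is at most $\beta\varepsilon D(F)/8$.

If $F$ is $\varepsilon$-optimal, then (15) shows that $F^T$ is also. Otherwise $D(F)-D^*\ge\varepsilon D(F)/2$, and (15) shows that the phase multiplies the gap by at most $1-\beta/4$. Thus $O(\Lambda/\beta)$ phases suffice. Each has $T=O\big(H(\Lambda+\log q)/(\beta\omega)\big)$ iterations, which gives the stated count.

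Finally, every phase starts with delay at most $(1+\varepsilon)D_0$. Within a phase $\hat g(F^k)\le\hat g(F)=0$, so (12) gives $D(F^k)\le D(F)+LM\delta\le(1+\varepsilon)^2D_0$. Q.E.D.

The networks of Section 3 satisfy (10) with $q=O(\log H)$. At fixed accuracy, the dependence on $H$ in Proposition 3 is therefore optimal up to logarithmic factors.

We have not shown that the cube root bound of Proposition 2 can be attained in polynomial time, or by an algorithm that never saturates a link. Proposition 1 applies with or without these restrictions.

## References

[1] Bertsekas, D.P., Gafni, E.M., and Gallager, R.G., "Second Derivative Algorithms for Minimum Delay Distributed Routing in Networks", Report LIDS-P-1336, M.I.T., 1983; IEEE Trans. on Communications, Vol. 32, 1984.

[2] Gallager, R.G., "A Minimum Delay Routing Algorithm Using Distributed Computation", IEEE Trans. on Communications, Vol. 25, 1977, pp. 73-85.

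[3] Nemirovski, A.S., and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[4] Nesterov, Y., and Nemirovski, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[5] Hochbaum, D.S., and Shanthikumar, J.G., "Convex Separable Optimization Is Not Much Harder than Linear Optimization", Journal of the ACM, Vol. 37, 1990.

[6] Cole, R., Hertrich, C., Tao, Y., and Végh, L.A., "A First Order Method for Linear Programming Parameterized by Circuit Imbalance", arXiv:2311.01959.

[7] Chen, L., Graur, A., and Sidford, A., "Accelerated Approximate Optimization of Multi-Commodity Flows on Directed Graphs", arXiv:2503.24373.

[8] Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., and Teng, S.-H., "Electrical Flows, Laplacian Systems, and Faster Approximation of Maximum Flow in Undirected Graphs", Proc. of the ACM Symposium on Theory of Computing, 2011.

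[9] Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., and Tian, K., "Acceleration with a Ball Optimization Oracle", Advances in Neural Information Processing Systems, 2020.

[10] Adil, D., Bullins, B., and Sachdeva, S., "Unifying Width-Reduced Methods for Quasi-Self-Concordant Optimization", Advances in Neural Information Processing Systems, 2021.

[11] Awerbuch, B., Khandekar, R., and Rao, S., "Distributed Algorithms for Multicommodity Flow Problems via Approximate Steepest Descent Framework", Proc. of the ACM-SIAM Symposium on Discrete Algorithms, 2007.

[12] Awerbuch, B., and Khandekar, R., "Greedy Distributed Optimization of Multi-Commodity Flows", Distributed Computing, Vol. 21, 2009.

[13] Fearnley, J., Gairing, M., Goldberg, P.W., and Savani, R., "Learning Equilibria of Games via Payoff Queries", Journal of Machine Learning Research, Vol. 16, 2015.

[14] Nisan, N., and Wigderson, A., "Rounds in Communication Complexity Revisited", SIAM Journal on Computing, Vol. 22, 1993.

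[15] Nemirovski, A., "On Parallel Complexity of Nonsmooth Convex Optimization", Journal of Complexity, Vol. 10, 1994.
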